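\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\P{\mathcal{P}}
\def\A{\mathcal{A}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcounter{lemma} \newcounter{theorem} \newcounter{proposition}
\newcounter{corol} \newcounter{example}
\newenvironment{lemma}{\par\medskip\refstepcounter{lemma}\textbf{Lemma \thelemma.} \itshape}{\par\medskip}
\newenvironment{theorem}{\par\medskip\refstepcounter{theorem}\textbf{Theorem \thetheorem.} \itshape}{\par\medskip}
\newenvironment{proposition}{\par\medskip\refstepcounter{proposition}\textbf{Proposition \theproposition.} \itshape}{\par\medskip}
\newenvironment{corollary}{\par\medskip\refstepcounter{corol}\textbf{Corollary \thecorol.} \itshape}{\par\medskip}
\newenvironment{example}{\par\medskip\refstepcounter{example}\textbf{Example \theexample.} }{\par\medskip}

\begin{document}

\title{A majorizing measure theorem for the Holevo quantity}
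\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Holevo quantity of a discrete or continuous ensemble $\mu$ does not exceed the mean value of $-\int_0^1\log\mu(B(\rho,r))\,dr$, where $B(\rho,r)$ is the trace-distance ball around a state of the ensemble. We prove a converse for every finite metric space. If an upper bound is concave in the probabilities and holds whenever the trace distances are dominated by the metric, then it is at least $1/72$ times this expression computed in that metric. The concavity assumption cannot be dropped.

It follows that the largest Holevo capacity of a family of states whose trace distances are dominated by a compact metric $d\leq1$ equals the Fernique--Talagrand majorizing measure functional $\gamma_1$ of $d$ up to the factor $36$. The same is true for commuting families. We also obtain two-sided estimates for the capacity of finite families under linear constraints and for the modulus of continuity of the capacity.
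\end{abstract}

\section{Introduction and preliminaries}

The Holevo quantity limits the classical information that a measurement can extract from an ensemble of quantum states \cite{H-73}. For an ensemble $\{p_x,\rho_x\}_{x\in\X}$ it is given by
$$
\chi(\{p_x,\rho_x\})=\sum_{x\in\X}p_xD(\rho_x\|\bar\rho),\qquad \bar\rho=\sum_{x\in\X}p_x\rho_x,
$$
where $D$ is the quantum relative entropy. For a continuous ensemble $\{\pi,\rho_x\}$ the sums become integrals over the probability measure $\pi$. The supremum of $\chi$ over all distributions is the \emph{Holevo capacity} $C(\{\rho_x\})$ of the family $\{\rho_x\}$.

Much work has gone into estimating $\chi$ by the probabilities and the distances between the states \cite{Aud,B&H,FMRZ,HUB,Sh}. Write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and let $H$ and $h$ be the Shannon and binary entropies. Audenaert \cite{Aud} proved that $\chi\leq H(p)\sup_{x,y}T(\rho_x,\rho_y)$. Shirokov \cite{Sh} deduced from the entropic inequality of \cite{D&Co} that
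\begin{equation}\label{Sh-b}
\chi\leq\varepsilon_{av}H\left(\left\{p_x\varepsilon_x/\varepsilon_{av}\right\}\right)+h(\varepsilon_{av}),\qquad
\varepsilon_x=T(\rho_x,\bar\rho),\quad\varepsilon_{av}=\sum_xp_x\varepsilon_x.
\end{equation}
These two bounds use one distance per state. They do not detect clusters of close states and have no finite counterpart for continuous ensembles. The pairwise distances do not determine $\chi$, even for pure states \cite{J&S}. So the natural question is \emph{how large the Holevo quantity can be for a given geometry}.

Let $(\X,d)$ be a metric space. We always assume that $d\leq1$, which costs nothing since $T\leq1$. Call a family of states $\{\rho_x\}_{x\in\X}$ \emph{admissible} if
$$
T(\rho_x,\rho_y)\leq d(x,y)\qquad\forall x,y\in\X.
$$
Every set of states is admissible for its own trace distance. Denoting closed balls by $B(x,r)$, put for a Borel probability measure $\nu$ on $\X$
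\begin{equation}\label{J-def}
J_\nu(x)=\int_0^1\log\frac{1}{\nu(B(x,r))}\,dr,\qquad \gamma(\X,d)=\inf_\nu\sup_{x\in\X}J_\nu(x).
\end{equation}
The number $\gamma(\X,d)$ is the majorizing measure functional of Fernique and Talagrand with exponent one, usually denoted by $\gamma_1$. Its analogue with $\sqrt{\log}$ describes the suprema of Gaussian processes \cite{F,T-87}.

In Section 2 we show that every admissible family satisfies
\begin{equation}\label{I}
\chi(\{p_x,\rho_x\})\leq\sum_{x\in\X}p_x\int_0^1\log\frac1{p(B(x,r))}\,dr .
\end{equation}
Our main result is a converse, valid for \emph{every} finite metric space: no bound that is concave in $p$ improves (\ref{I}) by more than an absolute factor. For compact $\X$ we obtain
\begin{equation}\label{II}
\tfrac1{36}\,\gamma(\X,d)\leq C_{\rm com}(\X,d)\leq C(\X,d)\leq\gamma(\X,d),
\end{equation}
where $C(\X,d)$ and $C_{\rm com}(\X,d)$ are the suprema of the Holevo capacity over all admissible families and over the commuting ones.

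In Section 3 we derive the two earlier bounds, and we treat capacities under linear constraints and the continuity of the Holevo quantity. We also show what the converse does not cover. At a single fixed distribution, (\ref{I}) can be far from the truth and noncommuting states can outperform all commuting ones. We do not determine the largest Holevo quantity at a fixed distribution for a general metric.

The upper bounds rest on Frenkel's formula for the relative entropy, which was applied to continuity problems by Berta, Lami and Tomamichel \cite{BLT}. The converse adapts Talagrand's greedy partitioning scheme \cite{T-96}, with the chain rule for the entropy in place of Sudakov's inequality. The connection of majorizing measures with ultrametric subsets and with convex duality is known from \cite{T-87,M&N,BDOS}. Classical relations between information and metric entropy, formulated for the relative entropy and the Hellinger distance, can be found in \cite{H&O}.\medskip

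All states act on a separable Hilbert space $\H$, whose dimension is not restricted. Logarithms are natural. We use the concavity of $\chi$ in the distribution and the inequality
\begin{equation}\label{Don}
\chi(\{\pi,\rho_x\})\leq\int D(\rho_x\|\sigma)\,\pi(dx),
\end{equation}
which holds for any state $\sigma$ by Donald's identity \cite{H-Sh}.

Put $E_\lambda(\rho\|\sigma)=\max_{0\leq Q\leq I}\Tr\, Q(\rho-\lambda\sigma)$, so that $(1-\lambda)_+\leq E_\lambda(\rho\|\sigma)\leq1$. Frenkel's formula \cite{Fr,H&T} states that in finite dimensions
\begin{equation}\label{Fr}
D(\rho\|\sigma)=\int_1^\infty\!\left[\frac{E_\lambda(\rho\|\sigma)}{\lambda}+\frac{E_\lambda(\sigma\|\rho)}{\lambda^2}\right]d\lambda
=\int_0^\infty\!\left[E_\lambda(\rho\|\sigma)-(1-\lambda)_+\right]\frac{d\lambda}\lambda .
\end{equation}
The second form follows from the first by substituting $1/\lambda$ for $\lambda$ in its second term. We will also need the elementary identity
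\begin{equation}\label{Fru}
\int_0^\infty\left[(1-\lambda m)_+-(1-\lambda)_+\right]\frac{d\lambda}\lambda=\log\frac1m,\qquad m\in[0,1].
\end{equation}

\section{The main inequality and its converse}

\subsection{Discrete ensembles}

Let $\X$ be finite. For a distribution $p$ on $\X$ introduce the quantities
$$
M(p)=\sum_{x}p_xJ_p(x),\qquad F(p)=\inf_\nu\sum_xp_xJ_\nu(x),
$$
where the sums run over the support of $p$. Thus $M(p)$ is the right-hand side of (\ref{I}). The function $F$ is concave, being an infimum of linear functions.

\begin{theorem}\label{main}
Let $(\X,d)$ be a finite metric space with $d\leq1$.

{\rm A)} For any admissible family $\{\rho_x\}$ and any distribution $p$,
\begin{equation}\label{main+}
\chi(\{p_x,\rho_x\})\leq F(p)\leq M(p)\leq 2F(p).
\end{equation}
If $d$ is an ultrametric, there is a commuting family with $T(\rho_x,\rho_y)=d(x,y)$ such that $\chi(\{p_x,\rho_x\})=M(p)$ for all $p$.

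{\rm B)} Let $\Phi$ be a real concave function on the set of distributions on $\X$ such that $\chi(\{p_x,\rho_x\})\leq\Phi(p)$ for all $p$ and all commuting admissible families. Then
\begin{equation}\label{conv}
\Phi(p)\geq\tfrac1{36}F(p)\geq\tfrac1{72}M(p)\qquad\forall p.
\end{equation}
\end{theorem}

\textbf{Note:} By A) and B), a concave bound that has been verified for commuting families holds for all quantum families after multiplication by $36$.\smallskip

The proof uses three lemmas. The first one gives the upper bound.

\begin{lemma}\label{L1}
Let $\rho$ be a state and let $\sigma=\int\sigma_y\,\nu(dy)$ be the average state of an ensemble. Let $m:[0,1]\to[0,1]$ be a nondecreasing function such that $\nu\{y:T(\rho,\sigma_y)\leq r\}\geq m(r)$ for all $r$. Then
$$
D(\rho\|\sigma)\leq\int_0^1\log\frac1{m(r)}\,dr .
$$
\end{lemma}

\emph{Proof.} Let $P_n$ be finite rank projectors increasing to $I$, and let $\tau$ be a state supported by $P_1$. The channels $\Pi_n(\omega)=P_n\omega P_n+\Tr[(I-P_n)\omega]\,\tau$ do not increase trace distances. Moreover, $D(\Pi_n\rho\|\Pi_n\sigma)\to D(\rho\|\sigma)$ by the monotonicity and lower semicontinuity of $D$. So we may assume that $\dim\H<\infty$.

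Let $0\leq Q\leq I$ and $a=\Tr\, Q\rho$. Since $\Tr\, Q\sigma_y\geq(a-T(\rho,\sigma_y))_+$, we have
\begin{equation}\label{test}
\Tr\, Q\sigma\geq\int_0^a\nu\{y:T(\rho,\sigma_y)\leq r\}\,dr\geq\int_0^am(r)\,dr .
\end{equation}
Hence $E_\lambda(\rho\|\sigma)\leq\int_0^1(1-\lambda m(r))_+\,dr$. Insert this into (\ref{Fr}), change the order of integration (the integrand is nonnegative) and apply (\ref{Fru}). $\Box$\medskip

Let $q$ be a distribution with finite support $S$ in a metric space. Join two points of $S$ if their distance is at most $r$, and let $\P_r$ be the partition of $S$ into the connected components of this graph. Put
$$
K(q)=\int_0^1H_q(\P_r)\,dr,
$$
where $H_q(\P_r)$ is the Shannon entropy of the $q$-masses of the components.

\begin{lemma}\label{L2}
For any finitely supported distribution $q$ on a metric space $(\X,d)$ there is a commuting admissible family $\{\rho_x\}_{x\in\X}$ with $\chi(\{q_x,\rho_x\})=\frac12K(q)$.
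\end{lemma}

\emph{Proof.} Let $x\in\X$ and $r\in[0,1]$. All points of $S\cap B(x,r/2)$ lie in one component of $\P_r$. Let $\ell_r(x)$ be this component, and put $\ell_r(x)=*$ if the intersection is empty. The pairs $(\P_r,\ell_r(x))$ take finitely many values. Assign to these values orthonormal vectors, all orthogonal to a further unit vector $|0\rangle$, and put
$$
\rho_x=\frac12|0\rangle\langle0|+\frac12\int_0^1|\P_r,\ell_r(x)\rangle\langle\P_r,\ell_r(x)|\,dr .
$$
For $x\in S$ the label $\ell_r(x)$ is the component containing $x$. Hence $\chi(\{q_x,\rho_x\})=\frac12K(q)$.

Let $x,y\in\X$ and $a=d(x,S)\leq b=d(y,S)$, so that $b-a\leq d(x,y)$. If $r<2a$, both labels equal $*$. If $r\geq a+b+d(x,y)$, then $r\geq2b$, and points of $S$ nearest to $x$ and to $y$ are at distance at most $r$ from each other. So the labels again coincide. The remaining interval has length $b-a+d(x,y)\leq2d(x,y)$. Therefore $T(\rho_x,\rho_y)\leq d(x,y)$. $\Box$\medskip

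The next lemma converts any linear upper bound on $K$ into a majorizing measure.

\begin{lemma}\label{L3}
Let $(S,d)$ be a finite metric space with $d\leq1$. Let $c$ be a real function on $S$ such that $K(q)\leq\sum_xq_xc(x)$ for all distributions $q$ on $S$. Then there is a distribution $\nu$ on $S$ such that
$$
J_\nu(x)\leq18\,c(x)\qquad\forall x\in S.
$$
\end{lemma}

\emph{Proof.} For a nonempty set $A\subseteq S$ let $G(A)$ be the supremum of $K(q)-\sum_xq_xc(x)$ over the distributions supported in $A$. The function $G$ increases with $A$. We have $G(A)\leq0$ and $G(\{x\})=-c(x)$.\smallskip

\emph{Step 1: a growth property.} Let $0<r\leq1$. Let $U_1,\dots,U_n$ be nonempty subsets of $A$, of diameter at most $r$ and at mutual distances greater than $r$. We claim that
\begin{equation}\label{growth}
\sum_{i=1}^ne^{G(U_i)/r}\leq e^{G(A)/r}.
\end{equation}
Take distributions $q^i$ supported in $U_i$ and a distribution $w$ with all $w_i>0$. Put $q=\sum_iw_iq^i$. For $s\leq r$ no points of different sets $U_i$ are joined at level $s$. So the entropy of the components of $q$ at this level equals $H(w)$ plus the $w$-average of the corresponding entropies of the $q^i$. For $s\geq r$ each $q^i$ has a single component. Consequently,
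$$
K(q)\geq rH(w)+\sum_iw_iK(q^i).
$$
Optimization over the $q^i$ gives $G(A)\geq rH(w)+\sum_iw_iG(U_i)$. Choosing $w_i$ proportional to $e^{G(U_i)/r}$, we obtain (\ref{growth}).\smallskip

\emph{Step 2: the partitions.} We construct successively finer partitions $\A_0=\{S\},\A_1,\A_2,\dots$ such that the cells of $\A_j$ have diameter at most $3^{-j}$. To split a cell $A\in\A_{j-1}$, put $r=3^{-j-1}$ and $R_1=A$. As long as $R_i$ is nonempty, let $U_i$ maximize $G$ among the nonempty subsets of $R_i$ of diameter at most $r$, and put
$$
V_i=\{x\in R_i:d(x,U_i)\leq r\},\qquad R_{i+1}=R_i\setminus V_i .
$$
The sets $V_i$ partition $A$ and have diameter at most $3r=3^{-j}$. They are the cells of $\A_j$ inside $A$. The sets $U_i$ satisfy the conditions of Step 1. Give $V_i$ the weight
$$
w(V_i)=\frac{e^{G(U_i)/r}}{\sum_ke^{G(U_k)/r}}\geq e^{(G(U_i)-G(A))/r}.
$$

Denote by $A_j(x)$ the cell of $\A_j$ containing $x$, and by $w_j(x)$ its weight. If $x\in V_i$, then $A_{j+1}(x)$ is a subset of $R_i$ of diameter at most $r$. Hence $G(U_i)\geq G(A_{j+1}(x))$ by the choice of $U_i$. We have proved that
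\begin{equation}\label{incr}
3^{-j-1}\log\frac1{w_j(x)}\leq G(A_{j-1}(x))-G(A_{j+1}(x)),\qquad j\geq1.
\end{equation}

\emph{Step 3: the measure.} For large $j$ all cells are singletons and all weights equal one. So $\nu_x=\prod_{j\geq1}w_j(x)$ is a distribution on $S$, and $\nu(A_k(x))=\prod_{j\leq k}w_j(x)$. The ball $B(x,s)$ contains $A_k(x)$ if $s\geq3^{-k}$. Therefore
$$
J_\nu(x)\leq\sum_{k\geq1}\left(3^{1-k}-3^{-k}\right)\sum_{j\leq k}\log\frac1{w_j(x)}=\sum_{j\geq1}3^{1-j}\log\frac1{w_j(x)}.
$$
Summing (\ref{incr}) over $j$, we bound the last expression by
$$
9\left[G(S)+G(A_1(x))-2G(\{x\})\right]\leq18\,c(x).\quad\Box
$$

\emph{Proof of Theorem \ref{main}.} A) Let $\sigma=\sum_y\nu_y\rho_y$. Lemma \ref{L1} with $m(r)=\nu(B(x,r))$ gives $D(\rho_x\|\sigma)\leq J_\nu(x)$. So $\chi\leq F(p)$ by (\ref{Don}). The choice $\nu=p$ shows that $F(p)\leq M(p)$.

If $x\in B(y,r)$, then $B(y,r)\subseteq B(x,2r)$. Hence, with $x$ running over the support of $p$,
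$$
\sum_xp_x\frac{\nu(B(x,r))}{p(B(x,2r))}=\sum_y\nu_y\sum_{x\in B(y,r)}\frac{p_x}{p(B(x,2r))}\leq1 .
$$
By Jensen's inequality, $\sum_xp_x\log\nu(B(x,r))\leq\sum_xp_x\log p(B(x,2r))$. Integration over $r\in[0,1/2]$ gives $M(p)\leq2F(p)$.

If $d$ is an ultrametric, the balls of radius $r$ form a partition $\mathcal B_r$ of $\X$. Assign orthonormal vectors to the finitely many pairs $(\mathcal B_r,B(x,r))$ and put
$$
\rho_x=\int_0^1|\mathcal B_r,B(x,r)\rangle\langle\mathcal B_r,B(x,r)|\,dr .
$$
The balls $B(x,r)$ and $B(y,r)$ differ exactly when $r<d(x,y)$. So $T(\rho_x,\rho_y)=d(x,y)$, and $\chi(\{p_x,\rho_x\})=\int_0^1H_p(\mathcal B_r)\,dr=M(p)$.\smallskip

B) Let $S$ be the support of $p$. Then $p$ lies in the relative interior of the simplex of distributions on $S$, so $\Phi$ has a supporting affine function at $p$ on this simplex. In other words, there is a function $c$ on $S$ such that $2\Phi(q)\leq\sum_xq_xc(x)$ for all $q$ on $S$, with equality at $q=p$. Lemma \ref{L2} shows that $K(q)\leq2\Phi(q)$. The distribution $\nu$ given by Lemma \ref{L3} then satisfies
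$$
F(p)\leq\sum_xp_xJ_\nu(x)\leq18\sum_xp_xc(x)=36\,\Phi(p).\quad\Box
$$

\subsection{Continuous ensembles}

Now let $\X$ be a separable metric space, possibly countable. An admissible family is continuous, so together with a Borel probability measure $\pi$ it forms a generalized ensemble in the sense of \cite{H-Sh}. The function $(x,r)\mapsto\nu(B(x,r))$ is upper semicontinuous, and hence $J_\nu$ is measurable.

\begin{theorem}\label{main-g}
Let $(\X,d)$ be a separable metric space with $d\leq1$.

{\rm A)} For any admissible family and any Borel probability measures $\pi,\nu$ on $\X$,
\begin{equation}\label{main-g+}
\chi(\{\pi,\rho_x\})\leq\int_\X J_\nu(x)\,\pi(dx).
\end{equation}

{\rm B)} If $\X$ is compact, then
$$
\tfrac1{36}\,\gamma(\X,d)\leq C_{\rm com}(\X,d)\leq C(\X,d)\leq\gamma(\X,d).
$$
In this case $\chi(\{\pi,\rho_x\})$ is finite for all $\pi$ and all admissible families if and only if $\gamma(\X,d)<+\infty$.
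\end{theorem}

\emph{Proof.} Claim A) follows from (\ref{Don}) and Lemma \ref{L1} with $\sigma=\int\rho_y\,\nu(dy)$. It implies that $C(\X,d)\leq\gamma(\X,d)$.

Let $\X$ be compact, and assume that $C_{\rm com}=C_{\rm com}(\X,d)$ is finite. Take increasing finite sets $S_n$ with dense union. By Lemma \ref{L2}, the constant function $c=2C_{\rm com}$ satisfies the condition of Lemma \ref{L3} on each $S_n$. So there are distributions $\nu_n$ with $J_{\nu_n}\leq36\,C_{\rm com}$ on $S_n$. Passing to a subsequence, we may assume that $\nu_n$ converges weakly to a probability measure $\nu$.

Given $x\in\X$, choose $x_n\in S_n$ converging to $x$. For any $\delta>0$ the balls $B(x_n,r)$ eventually lie in the closed set $B(x,r+\delta)$. Letting first $n\to\infty$ and then $\delta\to0$, we get
$$
\limsup_n\nu_n(B(x_n,r))\leq\nu(B(x,r)).
$$
By Fatou's lemma, $J_\nu(x)\leq\liminf_nJ_{\nu_n}(x_n)\leq36\,C_{\rm com}$. Thus $\gamma(\X,d)\leq36\,C_{\rm com}$.

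If $\gamma(\X,d)=+\infty$, it follows that there are commuting admissible families $\{\rho^n_x\}$ and measures $\pi_n$ with $\chi(\{\pi_n,\rho_x^n\})\geq8^n$, $n\geq1$. The family $\rho_x=\bigoplus_n2^{-n}\rho_x^n$ is admissible. For $\pi=\sum_n2^{-n}\pi_n$, concavity gives $\chi(\{\pi,\rho_x\})\geq2^{-n}\cdot2^{-n}\cdot8^n$ for every $n$. So this Holevo quantity is infinite. $\Box$

\section{Applications}

\subsection{Upper bounds depending on fewer metric characteristics}

Bounding $p(B(x,r))$ from below by $p_x$, for $r$ less than the diameter, turns (\ref{I}) into Audenaert's bound.

To obtain (\ref{Sh-b}), apply Lemma \ref{L1} to the ensemble consisting of the states $\rho_y$ with probabilities $\varepsilon_{av}\nu_y$ and the state $\bar\rho$ with probability $1-\varepsilon_{av}$. The trace-distance ball of radius $r$ around $\rho_x$ has mass at least $\varepsilon_{av}\nu(B(x,r))$, and at least $1-\varepsilon_{av}$ if $r\geq\varepsilon_x$. So (\ref{Don}) gives
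$$
\chi(\{p_x,\rho_x\})\leq\sum_xp_x\int_0^{\varepsilon_x}\log\frac1{\nu(B(x,r))}\,dr+h(\varepsilon_{av}).
$$
Taking $\nu_x=p_x\varepsilon_x/\varepsilon_{av}$ and replacing each ball by its center, we arrive at (\ref{Sh-b}).

The next bound does not involve the probabilities. It is an analogue of Dudley's entropy integral, with constant one and no additive term.

\begin{proposition}\label{Dud}
Let $\X$ be a compact set of states. Let $N(r)$ be the largest number of states in $\X$ whose pairwise trace distances exceed $r$. Then the Holevo capacity of $\X$ is at most $\int_0^1\log N(r)\,dr$.
\end{proposition}

\emph{Proof.} By (\ref{main-g+}) with $\nu=\pi$ and Jensen's inequality, it suffices to prove the Caro--Wei type estimate $\int\pi(B(x,r))^{-1}\pi(dx)\leq N(r)$ for $r>0$. Fix $\delta>0$ and let $R_1$ be the support of $\pi$. By compactness, $\pi(B(x,r))$ is bounded away from zero on $R_1$. As long as $R_i$ is nonempty, choose $x_i\in R_i$ with
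$$
\pi(B(x_i,r))\leq(1+\delta)\inf_{x\in R_i}\pi(B(x,r))
$$
and put $R_{i+1}=R_i\setminus B(x_i,r)$. The process stops after at most $N(r)$ steps, and each set $R_i\setminus R_{i+1}$ contributes at most $1+\delta$ to the integral. $\Box$

\begin{example}
Packing numbers cannot replace $\gamma$ in Theorem \ref{main-g}. Let $\X=\{3,4,\dots,\infty\}$ and $d(i,j)=1/\log\min\{i,j\}$ for $i\neq j$. Then $\log N(r)\sim1/r$ as $r\to0$, so the entropy integral diverges. Put $\nu_i=i^{-2}$ and place the remaining mass, which exceeds $1/2$, at $\infty$. Then $J_\nu\leq2+\log2$ everywhere. So every admissible family has capacity at most $2+\log2$.
\end{example}

\subsection{The capacity under linear constraints}

The converse extends to the case where the distribution is subject to linear constraints, such as a bound on the mean energy of the signals.

\begin{proposition}
Let $(\X,d)$ be a finite metric space with $d\leq1$. Let $\mathcal Q$ be a nonempty set of distributions on $\X$ defined by $k$ non-strict linear inequalities, and put $F(\mathcal Q)=\sup_{p\in\mathcal Q}F(p)$. Then
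$$
\frac{F(\mathcal Q)}{36(k+1)}\leq\sup_{p\in\mathcal Q}\;\sup_{\{\rho_x\}}\chi(\{p_x,\rho_x\})\leq F(\mathcal Q),
$$
whether the inner supremum is taken over all admissible families or over the commuting ones.
\end{proposition}

\emph{Proof.} The upper bound follows from (\ref{main+}). Let $\chi_c(p)$ be the supremum of $\chi(\{p_x,\rho_x\})$ over the commuting admissible families. Theorem \ref{main}B applies to the least concave majorant of $\chi_c$. So for $p\in\mathcal Q$ and $\delta>0$ there is a finite convex decomposition $p=\sum_iw_ip^i$ with
$$
\sum_iw_i\chi_c(p^i)\geq\tfrac1{36}F(p)-\delta .
$$
Keep the $p^i$ fixed and maximize the left-hand side over the distributions $w$ with $\sum_iw_ip^i\in\mathcal Q$. This linear program has a solution $w'$ with at most $k+1$ nonzero entries. Let $p'=\sum_iw'_ip^i$. For a fixed family, $\chi$ is concave and nonnegative, so $\chi_c(p')\geq w'_i\chi_c(p^i)$ for each $i$. Hence $(k+1)\chi_c(p')\geq\frac1{36}F(p)-\delta$. $\Box$

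\subsection{A continuity bound without dimension or energy constraints}

The small-scale part of the integral in (\ref{J-def}) controls how far $\chi$ can drop under a perturbation of the states. Put $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$.

\begin{proposition}\label{cont}
Let $(\X,d)$ be a separable metric space with $d\leq1$, let $\{\rho_x\}$ be admissible, and let $\{\rho'_x\}$ be any measurable family of states. Then for any Borel probability measures $\pi,\nu$ on $\X$
$$
\chi(\{\pi,\rho_x\})\leq\chi(\{\pi,\rho'_x\})+\int_\X\int_0^{\varepsilon_x}\log\frac1{\nu(B(x,r))}\,dr\,\pi(dx)+2g(\varepsilon_{av}),
$$
where now $\varepsilon_x=T(\rho_x,\rho'_x)$ and $\varepsilon_{av}=\int\varepsilon_x\,\pi(dx)$. Infinite values are allowed.
\end{proposition}

\emph{Proof.} Let $\rho,\sigma,m$ be as in Lemma \ref{L1}. Let $\rho',\sigma'$ be states with $T(\rho,\rho')\leq\varepsilon\leq1$, and put $\sigma_t=(1-t)\sigma'+t\sigma$ for $t\in(0,1)$. We first show that
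\begin{equation}\label{semi}
D(\rho\|\sigma_t)\leq D(\rho'\|\sigma')+\int_0^\varepsilon\log\frac1{m(r)}\,dr+\varepsilon\log\frac1{\varepsilon t}+\log\frac1{1-t}.
\end{equation}
As in Lemma \ref{L1}, we may assume that $\dim\H<\infty$. If $0\leq Q\leq I$ and $a=\Tr\, Q\rho$, then $a\leq\Tr\, Q\rho'+\min\{a,\varepsilon\}$. Together with (\ref{test}) this gives
$$
E_\lambda(\rho\|\sigma_t)\leq E_{(1-t)\lambda}(\rho'\|\sigma')+\int_0^\varepsilon(1-\lambda tm(r))_+\,dr .
$$
In the last integral in (\ref{Fr}), written for $D(\rho\|\sigma_t)$, the range $\lambda\leq\varepsilon$ contributes at most $\varepsilon$, since $E_\lambda\leq1$. The range $\lambda>\varepsilon$ contributes at most the sum of the three terms
\begin{align*}
&\int_\varepsilon^\infty\left[E_{(1-t)\lambda}(\rho'\|\sigma')-(1-(1-t)\lambda)_+\right]\frac{d\lambda}\lambda\leq D(\rho'\|\sigma'),\\
&\int_\varepsilon^\infty\left[(1-(1-t)\lambda)_+-(1-\lambda)_+\right]\frac{d\lambda}\lambda=\log\frac1{1-t}-t\varepsilon,\\
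&\int_0^\varepsilon\!\!\int_\varepsilon^\infty(1-\lambda tm(r))_+\frac{d\lambda}\lambda\,dr\leq\int_0^\varepsilon\log\frac1{\varepsilon tm(r)}\,dr-\varepsilon+t\varepsilon^2 .
\end{align*}
Adding these estimates proves (\ref{semi}).

We may assume that $\varepsilon_{av}>0$. Apply (\ref{semi}) to $\rho_x$ and $\rho_x'$ with
$$
\varepsilon=\varepsilon_x,\quad m(r)=\nu(B(x,r)),\quad\sigma=\int\rho_y\,\nu(dy),\quad\sigma'=\int\rho'_y\,\pi(dy),
$$
and $t=\varepsilon_{av}/(1+\varepsilon_{av})$. Integrate over $\pi$ and use (\ref{Don}). The terms containing $t$ add up to $g(\varepsilon_{av})$. By concavity, the mean of $-\varepsilon_x\log\varepsilon_x$ is at most $-\varepsilon_{av}\log\varepsilon_{av}\leq g(\varepsilon_{av})$. $\Box$

\begin{corollary}
Let $(\X,d)$ be compact, with $d\leq1$ and $\gamma(\X,d)<+\infty$. For $\varepsilon\in(0,1]$ let $\Omega(\varepsilon)$ be the supremum of $|C(\{\rho_x\})-C(\{\rho'_x\})|$ over the pairs of admissible families with $T(\rho_x,\rho'_x)\leq\varepsilon$ for all $x$. Then, with $d_\varepsilon=\min\{d,\varepsilon\}$,
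$$
\tfrac1{36}\,\gamma(\X,d_\varepsilon)\leq\Omega(\varepsilon)\leq\gamma(\X,d_\varepsilon)+2g(\varepsilon).
$$
\end{corollary}

\emph{Proof.} Replacing $d$ by $d_\varepsilon$ amounts to cutting the integral in (\ref{J-def}) at $r=\varepsilon$. So the upper bound follows from Proposition \ref{cont}. A family admissible for $d_\varepsilon$ is within $\varepsilon$ of a constant family, whose capacity is zero. So the lower bound follows from Theorem \ref{main-g}B. $\Box$

\subsection{On the case of a fixed distribution}

For a finite ultrametric space, Theorem \ref{main}A gives the exact maximum of $\chi$ at every distribution, and commuting states attain it. For general metrics the situation is different in two ways.

\begin{example}
\emph{Concavity cannot be omitted in Theorem \ref{main}B.} Let $p$ be uniform on $\X=\{0,1\}^n$, and let $d=\min\{1,\delta d_H\}$, where $d_H$ is the Hamming distance and $0<\delta<1$. A ball of radius $r<1$ contains at most $(n+1)^{1/\delta}$ points. So $M(p)=n\log2-O(\log n)$ for fixed $\delta$.

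On the other hand, let $X_1,\dots,X_n$ be the bits of $x$, and let $Q$ be the quantum system carrying an admissible family. The bits are independent, so the chain rule and strong subadditivity give
$$
\chi=\sum_iI(X_i\!:\!Q\,|\,X_1,\dots,X_{i-1})\leq\sum_iI(X_i\!:\!Q\,|\,X_j,\,j\neq i)\leq n\delta\log2 .
$$
The last step is (\ref{I}) for two states. Since $\delta$ is arbitrary, the ratio of the largest Holevo quantity at $p$ to $M(p)$ can be arbitrarily small.
\end{example}

\begin{example}
\emph{Commuting states need not be extremal.} Let $\X=\mathbb R^n$, $n\geq2$, and $d(x,y)=\min\{1,|x-y|\}$. Let $x$ have the centered Gaussian density $\varphi$ with covariance $s^2I$. The pure states with wave functions proportional to $e^{-|q-x|^2}$ form an admissible family, since their trace distances equal $(1-e^{-|x-y|^2})^{1/2}$. Their average state is Gaussian, with position variance $s^2+1/4$ and momentum variance $1$ in each mode. So, as $s\to\infty$,
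\begin{equation}\label{quant}
\chi=n\,g\!\left(\sqrt{s^2+1/4}-1/2\right)=n\log(es)+o(1).
\end{equation}

We bound the commuting families by an isoperimetric argument familiar from the theory of random partitions (see \cite{Naor}). Write a commuting admissible family as $\rho_x=\mathrm{diag}(W_k(x))$. For almost every $x$ we have $\sum_k|v\cdot\nabla W_k(x)|\leq2$ for all unit vectors $v$. Averaging over $v$ gives $\sum_k|\nabla W_k|\leq n\omega_n/\omega_{n-1}$, where $\omega_n$ is the volume of the unit ball. So the posterior densities $u_k=\varphi W_k/q_k$, where $q_k=\int\varphi W_k>0$, satisfy
$$
\sum_kq_k\|\nabla u_k\|_1\leq n\omega_n/\omega_{n-1}+\sqrt n/s .
$$
Jensen's inequality and the sharp Sobolev inequality $\|\nabla u\|_1\geq n\omega_n^{1/n}\|u\|_{n/(n-1)}$ show that
$$
-\int u_k\log u_k\geq-n\log\|u_k\|_{n/(n-1)}\geq n\log\frac{n\omega_n^{1/n}}{\|\nabla u_k\|_1}.
$$
The Holevo quantity is the differential entropy of $\varphi$ minus the $q$-average of the left-hand side. Applying Jensen's inequality once more, we obtain, uniformly over the commuting admissible families,
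\begin{equation}\label{clas}
\chi\leq n\log\frac{\sqrt{2\pi e}\,s}{a_n}+o(1),\qquad a_n=\omega_{n-1}\,\omega_n^{1/n-1}.
\end{equation}
By Stirling's formula, $a_n\to\sqrt e$. Since $\sqrt{2\pi}<e$, the value (\ref{quant}) exceeds the bound (\ref{clas}) for every sufficiently large $n$, once $s$ is large enough.
\end{example}

By Theorem \ref{main-g}, noncommutativity raises the largest capacity on a compact metric space by at most the factor $36$. Whether an absolute factor also suffices at every fixed distribution is a question that we leave open.

\end{document}
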